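# One Global Redistribution at Every Length: Tight Communication Bounds for the Exact Parallel DFT

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel discrete Fourier transform (DFT) of length $N=N_1N_2$ needs only one global redistribution when the processor count $p$ divides both factors. We ask whether such arithmetic conditions are intrinsic to the transform. We allow any unreplicated ownership and arbitrary continuous local computation, but require exact results over $\mathbb C$ and a communication pattern fixed in advance.

Let $D$ be the largest divisor of $N$ not exceeding $\sqrt N$. For $2\le p\le N$, we prove that the least per-processor volume of a single redistribution, over all balanced ownerships, is
$$
\Theta\!\left(\frac Np+\frac ND+p\right).
$$
With any number of processors and no balance requirement, some processor must send or receive at least $N/D$ items, counting those it keeps. This value is exact. Both results hold for every finite abelian group of order $N$.

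The proofs rest on a new rank inequality: if an $s\times t$ submatrix of a Fourier matrix has rank $r\ge1$, then $s\le rN_1$ and $t\le rN_2$ for some factorization $N=N_1N_2$. For prime-power orders we determine the minimum rank exactly. It is the number of indices below $s$ whose digit reversal is below $t$.

## 1 Introduction

A distributed fast Fourier transform (FFT) must communicate, because each output depends on all inputs. The four-step organization confines this communication to one exchange between two local stages [2]. The PACO framework of Guo, Gao, and Tang [10] combines that exchange with cache-oblivious local computation by merging it with a digit-reversal permutation.

These algorithms impose conditions on the length. PACO takes $N$ and $p$ to be powers of two, and the cyclic algorithm takes $p^2\mid N$ [11]. PACO's volume $N(1-1/p)$ is proved optimal only for its prescribed permutation and ownership. Lower bounds for the FFT graph [3] also presuppose a factorization. They leave open whether an irregular ownership, or messages unrelated to Cooley–Tukey intermediate values, could do better.

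**Problem setting.** Given $N$ and $p$, we seek the cheapest single redistribution that computes the DFT exactly. The algorithm chooses the owner of each input and output. A message may be any continuous function of the sender's data, and message lengths are fixed in advance.

The traffic between two processors is then governed by the rank of a submatrix of the Fourier matrix. The standard bound on this rank, $st/N$, ignores the arithmetic of $N$. Our main observation is that one factorization of $N$ always accounts for a small rank, even when the rows and columns have no subgroup structure.

**Contributions.**

- We determine the minimum rank of an $s\times t$ Fourier submatrix within a factor of four for every finite abelian group, and exactly for every group of prime-power order.
- We determine the one-redistribution volume under balanced ownership, up to absolute constants, for all $2\le p\le N$. Volume $O(N/p)$ per processor is possible exactly when $p=O(D)$.
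- We determine the least possible peak traffic of a one-redistribution DFT exactly. For prime lengths, we show that Bluestein's reduction is optimal in this measure, up to a constant, among two-redistribution algorithms.
- We classify the balanced ownerships that attain PACO's volume when $p\mid N$. At prime-power lengths, we show that exact balance on a fixed processor count not dividing $N$ adds $\Theta(\log N)$ items.

## 2 Model and Main Result

Write $[n]=\{0,\dots,n-1\}$. Let $G$ be a finite abelian group of order $N\ge2$, with character group $\widehat G$. Its DFT is
$$
y=\Omega_Gx,\qquad \Omega_G[\chi,g]=\chi(g),\qquad \Omega_G\Omega_G^*=NI .
$$
The group $\mathbb Z_N$ gives the usual transform, and products of cyclic groups give the multidimensional ones. Throughout,
$$
D=\max\{d:\ d\mid N,\ d\le\sqrt N\}.
$$
For $S\subseteq G$ and $T\subseteq\widehat G$, let $\rho_G(S,T)$ be the rank of the submatrix with columns $S$ and rows $T$. We omit the subscript when the group is clear.

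**Problem and ownership contract.** An *ownership* consists of a partition $(S_q)_{q\in[p]}$ of $G$ and a partition $(T_q)_{q\in[p]}$ of $\widehat G$. Processor $q$ starts with the inputs in $S_q$ and returns the outputs in $T_q$. These sets are its *shares*, and they may be empty. The ownership is *balanced* if every share has size $\lfloor N/p\rfloor$ or $\lceil N/p\rceil$.

**Machine and execution model.** An item is one complex number. In each of $R\ge1$ rounds, every processor sends every processor a number of items fixed in advance. Data that a processor keeps are treated as a message to itself.

First-round items are continuous functions of the sender's inputs. Later items, and finally the outputs, are continuous functions of the items that the processor received in the preceding round. The result must be exact for all $x\in\mathbb C^G$.

The *width* $w$ is the largest number of items that one processor sends or receives in one round, including its message to itself. For $R=1$ we also use the BSP measures of [10], which exclude that message: the total volume $\mu$ and the largest per-processor send or receive volume $h$. Let $\mu^*$ and $h^*$ be their minima over all one-round algorithms with balanced ownership on $p$ processors.

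**Theorem 1 (Main result).** *In this model the following hold.*

*(a) For any processor count and any ownership, $w^R\ge N/D$. For $R=1$, the minimum width is exactly $N/D$. For prime $N$ and $R=2$, it is $\Theta(\sqrt N)$.*

*(b) Let $2\le p\le N$ and $L=\lceil N/p\rceil$. Then*
$$
\frac{N(N-L)}{\min\{N,\,LD,\,L^2\}}\ \le\ \mu^*\ \le\ (D+p-1)\left(\frac ND+p-1\right),
\tag{1}
$$
*and $h^*=\Theta(N/p+N/D+p)$ with absolute constants.*

*(c) Let $p\ge2$ divide $N$. Then $\mu^*\ge N(1-1/p)$, with equality exactly when $p^2\mid N$. A balanced ownership admits this volume if and only if, for some subgroup $K$, the owner of input $g$ depends only on $g+K$ and the owner of output $\chi$ depends only on $\chi|_K$.*

*(d) Fix a prime $b$ and a count $p$ that is not a power of $b$. For $N=b^m$ and $m\to\infty$,*
$$
\mu^*=N(1-1/p)+\Theta(\log N).
$$
*For $G=\mathbb Z_N$ with $N=4^n$, $n\ge1$, and $p=3$,*
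$$
\mu^*=\tfrac23(N-1)+2\log_2N .
$$

To state the underlying matrix theorem, let $\pi_m$ reverse $m$-digit base-$b$ strings, and put
$$
H_m(s,t)=\#\{j\in[s]:\ \pi_m(j)<t\},\qquad 0\le s,t\le b^m .
$$

**Theorem 2 (Minimum rank).** *Let $1\le s,t\le N$.*

*(a) For all $S,T$ of sizes $s,t$, there is a factorization $N=N_1N_2$ with*
$$
\rho(S,T)\ \ge\ \max\left\{1,\frac s{N_1}\right\}\max\left\{1,\frac t{N_2}\right\}.
\tag{2}
$$
*Conversely, for each factorization, some $S,T$ of these sizes have $\rho(S,T)\le\lceil s/N_1\rceil\lceil t/N_2\rceil$.*

*(b) If $N=b^m$ with $b$ prime, the minimum of $\rho(S,T)$ over sets of these sizes is $H_m(s,t)$.*

**Scope of optimality.** The lower bounds assume no particular computation graph and no limit on local work. For $p\to\infty$ with $p=o(N)$, the left side of (1) is
$$
(1+o(1))\max\{D,p\}\max\{N/D,p\}.
$$
The two sides of (1) then differ by a factor of at most $4+o(1)$. They agree asymptotically if each of $p/D$ and $pD/N$ tends to zero or to infinity.

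## 3 Ranks of Fourier Submatrices

### 3.1 Two Elementary Bounds

For every factorization $N=N_1N_2$, the group $G$ has a subgroup $K$ of order $N_1$. It has $N_2$ cosets. A *$K$-class* is the set of all characters with a given restriction to $K$. There are $N_1$ classes, each of size $N_2$.

**Lemma 1 (Norm and coset bounds).**

*(i) We have $\rho(S,T)\ge|S||T|/N$. Equality holds only if all nonzero singular values of the submatrix equal $\sqrt N$.*

*(ii) If $S$ meets $a$ cosets of $K$ and $T$ meets $c$ of the $K$-classes, then $\rho(S,T)\le ac$.*

*Proof.* The squared singular values sum to $|S||T|$, and each is at most $N$. This standard argument [8] gives (i).

For (ii), use $\chi(g+k)=\chi(g)\chi(k)$. On the columns in one coset, rows from the same class are proportional. Each coset therefore contributes rank at most $c$. ∎

Filling cosets and classes one at a time proves the converse statement in Theorem 2(a).

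### 3.2 Slicing along a Subgroup of Prime Index

We use Chebotarëv's theorem: *every square submatrix of the Fourier matrix of prime order is invertible* (see [14]).

Let $K$ have prime index $b$ in $G$. List its cosets as $g_0+K,\dots,g_{b-1}+K$, in any order. For $i\in[b]$ define
$$
S^{(i)}=\{k\in K:\ g_i+k\in S\},
$$
$$
T^{(i)}=\{\psi\in\widehat K:\ \text{more than } i \text{ members of } T \text{ restrict to } \psi\}.
$$
Their sizes $s_i$ and $t_i$ satisfy
$$
\sum_i s_i=|S|,\qquad \sum_it_i=|T|,\qquad t_0\ge t_1\ge\dots\ge t_{b-1}.
$$

**Lemma 2 (Triangular form).** *Invertible row operations turn $\Omega_G[T,S]$ into a block upper triangular matrix with diagonal blocks $\Omega_K[T^{(i)},S^{(i)}]$. In particular,*
$$
\rho_G(S,T)\ \ge\ \sum_{i\in[b]}\rho_K\bigl(S^{(i)},T^{(i)}\bigr).
\tag{3}
$$

*Proof.* Fix $\psi\in\widehat K$ with $n\ge1$ extensions in $T$. They have the form $\chi_0\lambda$, where $\chi_0$ is one extension and the $\lambda$ are distinct characters of $G/K$.

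Their values at $g_0,\dots,g_{n-1}$ form an $n\times n$ matrix. Up to the nonzero column factors $\chi_0(g_l)$, this is a square submatrix of $\Omega_{G/K}$, so it is invertible. Multiply the $n$ rows by its inverse. Since $\chi(g_l+k)=\chi(g_l)\psi(k)$, the new rows satisfy
$$
v_{\psi,i}(g_l+k)=\delta_{il}\,\psi(k)\qquad(i,l<n,\ k\in K).
$$

Do this for every $\psi$. Group the rows by $i$ and the columns by $l$. Row group $i$ is indexed by $T^{(i)}$. It vanishes on column groups $l<i$ and equals $\Omega_K[T^{(i)},S^{(i)}]$ on column group $i$.

Choosing a maximal invertible submatrix in each diagonal block gives (3). ∎

### 3.3 The Divisor Inequality

Induction gives each slice a factorization of its own. The difficulty is to extract one factorization for the whole submatrix. We scan the slices in decreasing order of size. The first slice that does not fit a proposed divisor has enough rank to pay, on one side, for all remaining slices.

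**Proposition 1 (Divisor inequality).** *Let $S,T$ be nonempty and $r=\rho_G(S,T)$. Some divisor $d$ of $N$ satisfies $|S|\le rd$ and $|T|\le rN/d$.*

*Proof.* We use induction on the group order, starting with the trivial group. All entries are nonzero, so $r\ge1$. Let $d$ be the least divisor of $N$ with $|S|\le rd$. If $d=1$, then $|T|\le N\le rN$ and we are done. Otherwise let $d^-$ be the preceding divisor of $N$, so that
$$
|S|>rd^-.
\tag{4}
$$

Choose a subgroup $K$ of prime index $b$, and order its cosets so that $s_0\ge\dots\ge s_{b-1}$. Put $r_i=\rho_K(S^{(i)},T^{(i)})$. By Lemma 2, $\sum_ir_i\le r$.

We claim that each index $i$ satisfies at least one of the following:

- (A) $\ bs_i\le r_id^-$;
- (B) $\ bt_i\le r_iN/d$;
- (C) $\ s_i\le r_id^-$ and $t_i\le r_iN/d$.

If $s_i=0$, then (A) holds, and if $t_i=0$, then (B) holds. Otherwise induction gives a divisor $e$ of $N/b$ with
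$$
s_i\le r_ie,\qquad t_i\le \frac{r_iN}{be}.
$$
Both $e$ and $be$ divide $N$, so neither lies strictly between $d^-$ and $d$. If $be\le d^-$, we obtain (A). If $e\ge d$, we obtain (B). In the remaining case $e\le d^-$ and $be\ge d$, which gives (C). This proves the claim.

If every index satisfied (C), summing would contradict (4). Let $i$ be the first index that fails (C). If it satisfied (A), monotonicity of the $s_l$ would give
$$
|S|\le\sum_{l<i}s_l+bs_i\le\sum_{l\le i}r_ld^-\le rd^-,
$$
again contradicting (4). So it satisfies (B), and monotonicity of the $t_l$ gives
$$
|T|\le\sum_{l<i}t_l+bt_i\le\sum_{l\le i}r_l\frac Nd\le\frac{rN}d. \qquad ∎
$$

Take $N_1=d$ and $N_2=N/d$. The right side of (2) is the maximum of $1$, $s/N_1$, $t/N_2$, and $st/N$. Proposition 1 and Lemma 1(i) therefore complete the proof of Theorem 2(a).

One factor in every factorization is at most $D$. Hence, for all $S$ and $T$,
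$$
\rho(S,T)\ \ge\ \frac{\min\{|S|,|T|\}}{D}.
\tag{5}
$$
For prime $N$ this is Chebotarëv's theorem. For $N=b^3$ with $b$ prime and $s=t=\lfloor\sqrt N\rfloor$, it gives rank $\Omega(\sqrt b)$, whereas Lemma 1(i) gives only $1$.

### 3.4 Digit Reversal and Prime-Power Orders

Identify $[b^m]$ with the $m$-digit base-$b$ strings. A *down-set* is a subset closed under decreasing individual digits. We use the following theorem.

**Theorem 3 (Daykin, Kleitman, and West [5]).** *Any two down-sets $A,C\subseteq[b^m]$ satisfy $|A\cap C|\ge H_m(|A|,|C|)$.*

The result in [5] bounds the number of digitwise minima of a member of $A$ and a member of $C$. For down-sets, these minima form exactly $A\cap C$.

We also need a recurrence. For $i\in[b]$ and $j\in[b^{m-1}]$, we have $\pi_m(ib^{m-1}+j)=b\,\pi_{m-1}(j)+i$. Thus, if $s=ub^{m-1}+v$ with $u\in[b]$ and $v\in[b^{m-1}]$,
$$
H_m(s,t)=\sum_{i<u}\left\lceil\frac{t-i}b\right\rceil+H_{m-1}\!\left(v,\left\lceil\frac{t-u}b\right\rceil\right).
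\tag{6}
$$

Fix a chain $0=G_0<\dots<G_m=G$ with $|G_i|=b^i$. Call an ordering of $G$ *nested* if every coset of every $G_i$ is an interval. Call an ordering of $\widehat G$ nested if every $G_i$-class is an interval. Such orderings exist because the partitions refine one another. For $\mathbb Z_{b^m}$, digit-reversed order is nested on both sides.

*Proof of Theorem 2(b).* Both directions use induction on $m$, with empty sets allowed. The case $m=0$ is immediate.

*Lower bound.* Slice along $G_{m-1}$, with $s_0\ge\dots\ge s_{b-1}$. Define
$$
A=\{ib^{m-1}+j:\ j<s_i\},\qquad C=\{ib^{m-1}+j:\ \pi_{m-1}(j)<t_i\},
$$
where $i\in[b]$ and $j\in[b^{m-1}]$. These sets have sizes $s$ and $t$. Decreasing a digit of $j$ decreases both $j$ and $\pi_{m-1}(j)$, and both size sequences are nonincreasing. So $A$ and $C$ are down-sets. Lemma 2, induction, and Theorem 3 give
$$
\rho(S,T)\ge\sum_iH_{m-1}(s_i,t_i)=|A\cap C|\ge H_m(s,t).
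$$

*Attainment.* We show that initial segments $S,T$ of nested orderings have rank at most $H_m(s,t)$. This is clear for $s=b^m$, since $H_m(b^m,t)=t$.

Otherwise write $s=ub^{m-1}+v$ as in (6), and slice along $K=G_{m-1}$ in the given coset order. Then $t_i=\lceil(t-i)/b\rceil$, $s_u=v$, and $s_i=0$ for $i>u$. The sets $S^{(u)}$ and $T^{(u)}$ are initial segments of nested orderings for $K$.

In the triangular form of Lemma 2, the row groups after $u$ vanish, and group $u$ consists only of its diagonal block. Each earlier group has $t_i$ rows. By induction and (6),
$$
\rho(S,T)\le\sum_{i<u}t_i+H_{m-1}(v,t_u)=H_m(s,t). \qquad ∎
$$

## 4 Redistribution Algorithms

### 4.1 One Redistribution with Split Cosets

The matching algorithm is the four-step FFT, modified so that several processors may share a coset or a class.

Fix a subgroup $K$ of order $N_1$ and a set $\Gamma$ of coset representatives. Suppose $S_q$ meets $a_q$ cosets and $T_q$ meets $c_q$ classes.

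**First local stage.** For each coset $g+K$ that it meets, with $g\in\Gamma$, processor $q$ computes
$$
z_q(g,\psi)=\sum_{k\in K:\ g+k\in S_q}\psi(k)\,x_{g+k}\qquad(\psi\in\widehat K).
$$
This is a DFT of order $N_1$ with the missing inputs set to zero.

**Exchange.** Processor $q$ sends $z_q(g,\psi)$ to every processor that owns an output restricting to $\psi$. The message from $q$ to $q'$ has $a_qc_{q'}$ items.

**Second local stage.** Each receiver forms $z(g,\psi)=\sum_qz_q(g,\psi)$ for its classes. With $\chi_0$ a fixed extension of $\psi$, it computes
$$
y_{\chi_0\lambda}=\sum_{g\in\Gamma}\lambda(g)\,\chi_0(g)\,z(g,\psi)\qquad\bigl(\lambda\in\widehat{G/K}\bigr)
$$
by a twiddle multiplication and a DFT of order $N_2$. It keeps the outputs it owns.

Correctness follows from $(\chi_0\lambda)(g+k)=\lambda(g)\chi_0(g)\psi(k)$.

### 4.2 Two Redistributions

The next construction combines Bluestein's reduction [4] with the cyclic algorithm [11].

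**Proposition 2 (Two-round algorithm).** *For $G=\mathbb Z_N$ and $p\le\sqrt N$, there is a two-round algorithm with balanced ownership and width below $6N/p$.*

*Proof.* With $\zeta=e^{\pi\mathrm i/N}$,
$$
y_k=\sum_{j\in[N]}\zeta^{-2jk}x_j=\zeta^{-k^2}\sum_{j\in[N]}\zeta^{(k-j)^2}\bigl(\zeta^{-j^2}x_j\bigr).
$$
Let $n$ be the least multiple of $p$ with $n\ge\sqrt{2N}$. Then $2N\le n^2<6N$. After zero padding, the last sum is a cyclic convolution of length $n^2$ with a fixed vector. It takes one DFT, a pointwise product, and one inverse DFT.

Give index $j$ to processor $j\bmod p$ throughout. For the subgroup of order $n$ in $\mathbb Z_{n^2}$, cosets and classes are both residue classes modulo $n$. Section 4.1 applies to each transform with $a_q=c_q=n/p$, and so has width $n^2/p$. All other steps are local. ∎

## 5 Analysis and Optimality

### 5.1 Upper Bounds

**Proposition 3 (One-round upper bounds).** *Width $N/D$ is attainable in one round. For every $2\le p\le N$, some balanced ownership admits*
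$$
\mu\le(D+p-1)(N/D+p-1),\qquad h\le L+4N/D+2p,
$$
*with $O((N/p+N/D)\log N+p)$ arithmetic operations per processor.*

*Proof.* Apply Section 4.1 with $N_1=D$ and $N_2=N/D$.

For the width, use $N/D$ processors. Give each one coset, and give $D$ of them one class each. Every processor sends $D$ items and receives at most $N/D$.

For a balanced ownership, list the inputs coset by coset and the outputs class by class. Cut each list into $p$ balanced intervals. Each cut splits at most one coset or class, so
$$
\sum_qa_q\le N_2+p-1,\qquad \sum_qc_q\le N_1+p-1 .
$$
Multiplying these bounds gives the bound on $\mu$.

Also $a_q\le L/N_1+2$, $c_q\le L/N_2+2$, and $pL\le2N$. A processor therefore sends at most
$$
(L/N_1+2)(N_1+p)\le L+2N_1+2N_2+2p
$$
items, and the same bound holds for receiving.

An abelian DFT of order $n$ takes $O(n\log n)$ operations, by applying [4] to each cyclic factor. The transforms on one processor have total size $a_qN_1+c_qN_2=O(N/p+N/D)$. Forming the sums $z(g,\psi)$ takes at most one addition per received item. ∎

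### 5.2 Lower Bounds and Exact Scope

A *route* from $q$ to $q'$ is a sequence of $R$ items, one per round, that starts at $q$, ends at $q'$, and in which each receiver is the next sender. The following is the usual rank argument for communication (compare [1]).

**Lemma 3 (Rank bounds traffic).** *In each round, at least $\rho(S_q,T_{q'})$ items lie on routes from $q$ to $q'$.*

*Proof.* Set the inputs outside $S_q$ to zero. Items that cannot be reached from $q$ are then constant. Items from which $q'$ cannot be reached do not affect its outputs. Hence those outputs are determined by the $n$ items of the given round that lie on routes.

Put $r=\rho(S_q,T_{q'})$. Restrict the inputs to an $r$-dimensional subspace on which $\Omega_G[T_{q'},S_q]$ is injective. The $n$ items define a continuous injection $\mathbb C^r\to\mathbb C^n$. Invariance of domain gives $n\ge r$. ∎

Conversely, a block of rank $r$ factors through $\mathbb C^r$, so $r$ items suffice to deliver its contribution. For a fixed ownership, the least one-round volume is therefore exactly
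$$
\sum_{q\ne q'}\rho(S_q,T_{q'}).
\tag{7}
$$

**Proposition 4 (Width lower bound).** *Every $R$-round algorithm has $w^R\ge N/D$.*

*Proof.* Consider a largest share among all input and output shares. If it is $S_q$, then (5) gives
$$
\sum_{q'}\rho(S_q,T_{q'})\ge\sum_{q'}\frac{|T_{q'}|}D=\frac ND .
$$
Processor $q$ sends at most $w$ items in the first round. Each lies on routes to at most $w^{R-1}$ final processors. By Lemma 3, the sum is at most $w^R$.

If the largest share is $T_{q'}$, sum over $q$ and count the last-round items received by $q'$. Each lies on routes from at most $w^{R-1}$ initial processors. ∎

**Proposition 5 (Volume lower bound).** *For $2\le p\le N$, the left inequality in (1) holds, and*
$$
h^*\ge\max\left\{\frac N{3p},\ \frac N{6D},\ \frac p{12}\right\}.
$$

*Proof.* Consider two shares of sizes $1\le s,t\le L$. Their block has rank at least $st/N$ by Lemma 1(i), at least $st/(LD)$ by (5), and at least $1\ge st/L^2$. Moreover,
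$$
\sum_{q\ne q'}|S_q||T_{q'}|=\sum_q|S_q|\,(N-|T_q|)\ge N(N-L).
$$
Substituting in (7) gives the volume bound. The bound on $h^*$ follows from $h\ge\mu/p$, $L\le2N/p$, and $N-L\ge N/3$. ∎

Propositions 3 and 4, with Proposition 2 at $p=\lfloor\sqrt N\rfloor$, prove Theorem 1(a). Propositions 3 and 5 prove part (b). Parts (c) and (d) are proved in Appendices A and B.

### 5.3 Related Work

| Work | Algorithms covered | Lengths | Result |
|---|---|---|---|
| PACO [10] | Prescribed permutation and slabs | Powers of two | Exact volume |
| Koopman–Bisseling [11] | Cyclic algorithm | Sufficiently composite | One-round upper bound |
| Bilardi et al. [3] | Schedules of the FFT graph | Powers of two | BSP lower bounds |
| This paper | Exact, continuous, fixed pattern, unreplicated | All | Tight one-round bounds |

Edelman, McCorquodale, and Toledo [9] save communication by compressing Fourier submatrices of low *numerical* rank. Their transform is approximate, so our lower bounds do not apply to it.

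The closest precursors of Theorem 2 are discrete uncertainty principles. Donoho and Stark [8] proved the product inequality for supports. Tao [14] strengthened it at prime orders, and Meshulam [12] obtained a version that depends on consecutive divisors of $N$. Our use of subgroup induction on top of Chebotarëv's theorem follows Meshulam.

Delvaux and Van Barel studied the maximal rank-deficient submatrices of prime-power Fourier matrices and of Kronecker products [6, 7]. Their hierarchy of low-rank blocks is the structure behind our attaining sets. Osgood, Siripuram, and Wu [13] characterized the row sets that always give full rank at prime-power lengths.

These results concern whether a submatrix has full rank. Communication depends on how far the rank can fall. Once $t\le N/b$, where $b$ is the least prime factor of $N$, two columns can already be proportional on $t$ rows, so the threshold for full rank says little about processor shares. To our knowledge, Theorem 2 is the first determination of the minimum rank in this range.

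The function $H_m$ and its extremal property for down-sets are due to Daykin, Kleitman, and West [5]. Our contribution in Theorem 2(b) is the reduction from Fourier ranks to their problem and the matching rank computation.

### 5.4 Discussion: Lengths and Scalability

With one exact redistribution, the per-processor volume falls as $N/p$ until $p$ reaches $D$. It then stays at order $N/D$ until $p$ reaches $N/D$, and grows afterward. At a prime length, $D=1$, so the volume never falls below order $N$.

A large prime factor is not the only obstruction. For a $d$-dimensional array with prime side $n$ and odd $d$, we have $D=n^{(d-1)/2}$. This is the processor limit of axis-aligned one-exchange schemes recorded in [11]. Theorem 1(b) shows that, for these arrays, no ownership keeps $h=O(N/p)$ beyond a constant multiple of that limit.

For one-dimensional transforms with $2\le p\le\sqrt N$, the number of rounds needed for per-processor volume $O(N/p)$ is now determined. It is one when $p=O(D)$, and two when $p/D\to\infty$.

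### 5.5 Limitations

The lower bounds concern exact transforms over $\mathbb C$. They give no quantitative bound at a fixed numerical precision, and they do not cover replicated inputs or data-dependent communication patterns. We do not analyze cache misses.

The leading constant of $\mu^*$ remains undetermined in general when $p$ is comparable to $D$ or $N/D$. Outside prime-power orders, the minimum rank is determined only within a factor of four. For $R\ge2$, we prove the width bound tight only for two rounds at prime lengths.

### 5.6 Conclusion

The divisor of $N$ nearest to $\sqrt N$ from below controls the cost of an exact DFT with one redistribution. In our model, the most balanced Cooley–Tukey factorization has exactly optimal width, and its split-coset version has optimal balanced volume up to a constant. At prime-power orders, digit reversal minimizes the ranks of all leading submatrices at once. Determining the two-round width at every length is a natural next problem.

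## Appendix A: Ownerships of Minimum Volume

We prove Theorem 1(c). The argument is a finite form of the classical fact that commuting time and frequency projections are periodic.

All shares have size $N/p$. By Lemma 1(i), each term of (7) is at least $N/p^2$, so $\mu\ge N(1-1/p)$.

Suppose equality holds. Then each term equals $N/p^2$, and hence $p^2\mid N$. Let $P_q$ be the coordinate projection onto $S_q$, and define the orthogonal projection
$$
Q_q=\frac1N\,\Omega_G^*\,\mathrm{diag}(1_{T_q})\,\Omega_G .
$$
For $q\ne q'$, write $P=P_q$ and $Q=Q_{q'}$. The equality case of Lemma 1(i) says that $PQP$ is idempotent. Thus $X=(I-P)QP$ satisfies
$$
X^*X=PQP-(PQP)^2=0 .
$$
So $QP=PQP$, and taking adjoints gives $PQ=QP$. Since $\sum_qP_q=I$, the projections also commute when $q=q'$.

The entries of $Q_{q'}$ are
$$
Q_{q'}[g,g+k]=f_{q'}(k),\qquad f_{q'}=\frac1N\sum_{\chi\in T_{q'}}\chi .
$$
Commutation implies that $g$ and $g+k$ have the same owner whenever $f_{q'}(k)\ne0$. Let $K$ be generated by the supports of all the $f_{q'}$. Input ownership is then constant on cosets of $K$. By Fourier inversion,
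$$
1_{T_{q'}}(\chi)=\sum_{k\in K}f_{q'}(k)\overline{\chi(k)},
$$
so output ownership depends only on $\chi|_K$.

Conversely, a balanced ownership of this form has $a_q=N_2/p$ and $c_q=N_1/p$, where $N_1=|K|$. Section 4.1 then sends $N/p^2$ items per pair. When $p^2\mid N$, a subgroup of order $p$ gives such an ownership. ∎

## Appendix B: Prime-Power Lengths on Other Processor Counts

We prove Theorem 1(d). Every balanced ownership satisfies
$$
\sum_{q\ne q'}\frac{|S_q||T_{q'}|}N=N(1-1/p)+O(1).
$$
By (7), it suffices to bound the excess of each block's rank over $|S_q||T_{q'}|/N$.

### B.1 Upper Bound

Cut nested orderings of $G$ and $\widehat G$ into balanced intervals. An input interval $S$ is a disjoint union of at most $2(b-1)$ cosets of each $G_i$, for $i<m$. An output interval $T$ meets at most $|T||G_i|/N+2$ of the $G_i$-classes. Applying Lemma 1(ii) to each coset and summing gives
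$$
\rho(S,T)\le\frac{|S||T|}N+4bm .
$$

### B.2 Lower Bound

Put $\Delta_\ell(s,t)=H_\ell(s,t)-st/b^\ell$. For $s<b^\ell$, write $s=ub^{\ell-1}+v$ as in (6), and set
$$
\xi=s/b^\ell,\qquad e=t\bmod b,\qquad t'=\lceil(t-u)/b\rceil .
$$
Since $\lceil(t-i)/b\rceil=\lfloor t/b\rfloor+1_{i<e}$ for $i\in[b]$, recurrence (6) gives
$$
\Delta_\ell(s,t)-\Delta_{\ell-1}(v,t')=\min\{b\xi,e\}-\xi e .
\tag{8}
$$
This increment is zero if $e=0$, and at least $\min\{\xi,1-\xi\}$ otherwise.

Start at level $m$ with $s,t\in\{\lfloor N/p\rfloor,\lceil N/p\rceil\}$ and iterate down to level $0$, where the excess is zero. Let $\xi_\ell$ and $\tau_\ell$ be the values of $\xi$ and $t$ at level $\ell$. Put $a=\lceil\log_b(2p)\rceil$. Because $p$ divides no power of $b$, every number $b^j/p$ with $j\ge0$ is at distance at least $1/p$ from the integers.

The number $\xi_\ell$ is the fractional part of $s/b^\ell$, and $|s/b^\ell-b^{m-\ell}/p|<b^{-\ell}$. Hence
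$$
\min\{\xi_\ell,1-\xi_\ell\}\ge\frac1{2p}\qquad(\ell\ge a).
$$

Each $\tau_{\ell-1}$ is the floor or ceiling of $\tau_\ell/b$. By induction, $\tau_\ell$ is the floor or ceiling of $b^\ell/p$. Suppose $b$ divided all of $\tau_\ell,\dots,\tau_{\ell-a+1}$, where $\ell\ge a$. Then $\tau_\ell=b^a\tau_{\ell-a}$, and
$$
\left|\tau_{\ell-a}-\frac{b^{\ell-a}}p\right|<b^{-a}<\frac1p,
$$
which is impossible.

So every $a$ consecutive levels above $a$ include one whose increment in (8) is at least $1/(2p)$. By Theorem 2(b), every block satisfies
$$
\rho(S_q,T_{q'})\ge\frac{|S_q||T_{q'}|}N+\frac{\lfloor m/a\rfloor-1}{2p}.
$$
With B.1, this proves the $\Theta(\log N)$ statement.

### B.3 Three Processors

Let $G=\mathbb Z_N$ with $N=4^n$, and put $\sigma_i=(4^i-1)/3$. Balanced shares have size $\sigma_n$ or $\sigma_n+1$. Since $\sigma_n=4\sigma_{n-1}+1=4^{n-1}+\sigma_{n-1}$, two applications of (6) with $b=2$ give
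$$
H_{2n}(\sigma_n,\sigma_n)=\sigma_{n-1}+1+H_{2n-2}(\sigma_{n-1},\sigma_{n-1}).
$$
By Theorem 2(b), each of the six terms of (7) is therefore at least
$$
r_n=\sum_{i<n}(\sigma_i+1)=\frac{\sigma_n+2n}3 .
$$

For a matching ownership, give each nonzero index to processor $q$ if its lowest nonzero base-4 digit is $q+1$. Give index $0$ to processor $0$. Use this rule for both inputs and outputs.

For $q\ne0$, the share $S_q$ consists of one coset of the subgroup of order $4^i$ for each $i<n$. The classes of that subgroup are the residue classes modulo $4^i$. Each $T_{q'}$ meets exactly $\sigma_i+1$ of them: the zero residue, and the residues whose lowest nonzero digit is $q'+1$. Lemma 1(ii) gives $\rho(S_q,T_{q'})\le r_n$.

The matrix $\Omega_G$ is symmetric, so the two remaining terms satisfy $\rho(S_0,T_{q'})=\rho(S_{q'},T_0)\le r_n$. Hence
$$
\mu^*=6r_n=\tfrac23(N-1)+2\log_2N. \qquad ∎
$$
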